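\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{^{\intercal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{\textbf{Exact Robust Tests for Step-Stress Models under Exponential Lifetimes: A Sharp Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Step-stress life tests are often stopped at a fixed time, and their records may contain outliers. Z-type and Rao-type tests based on the minimum density power divergence estimator (MDPDE) are available for exponential lifetimes, but only their limiting null laws are known. This paper determines when those laws can be made exact. The answer depends on the \emph{height} of the linear hypothesis, which is the length of its shortest integer normal vector in log-hazard coordinates. Randomized statistics that differ from the original ones by $o_p(1)$, and are exactly $\N(0,1)$ and $\chi^2_1$ for every sample size $N$ and every null parameter, exist if and only if the height is $o(\sqrt N)$. Every hypothesis on the stress coefficient meets this condition. We find the best local power of similar tests below, at and above the threshold. For every linear hypothesis, of any height, we also construct equivalent tests whose level never exceeds the nominal one and whose calibration error is $\exp(-N^{1-o(1)})$. Both equivalences persist when $O(\sqrt N)$ observations are replaced by arbitrary outliers.
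\end{abstract}

\section{Introduction}

A durable product seldom fails within the time available for testing it. Accelerated life tests obtain failures at raised stress and transfer the conclusions to the working stress through a regression model \cite{Nelson}. In a simple step-stress accelerated life test (SSALT), $N$ units run at stress $x_1$ until time $\tau_1$, and the survivors continue at stress $x_2$. Under Type-I censoring, observation stops at a fixed time $\tau_2$.

Finite-sample theory for exponential lifetimes has concentrated on the maximum likelihood estimator (MLE). Xiong \cite{Xiong} studied pivots under Type-II censoring. Zhu, Balakrishnan and Zhou \cite{ZBZ} developed exact likelihood ratio tests under that scheme, with extensions to others. Under Type-I censoring, Balakrishnan, Xie and Kundu \cite{BXK} derived the exact laws of the MLEs, but these involve the unknown mean lifetimes.

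The MDPDE of Basu et al.\ \cite{Basu} is a robust alternative to the MLE. Jaenada, Mill\'an and Pardo adapted it to the censored SSALT in \cite{JMP25}. In \cite{JMP26}, the work closest to ours, they obtained the normal limit of the restricted MDPDE and the $\N(0,1)$ and $\chi^2_1$ limits of Z-type and Rao-type statistics under a linear hypothesis. These theorems give no rate and no guarantee on the level at any given $N$.

We strengthen the two limit theorems for tests, for every value of the tuning parameter.
\begin{enumerate}
\item After a negligible change of the statistics, the limit laws hold \emph{exactly}, provided the height of the hypothesis is $o(\sqrt N)$. This condition is also necessary (Theorem \ref{th:main}).
\item For every linear hypothesis, a negligible change gives a guaranteed level for all $N$ and a nearly exponentially small calibration error (Theorem \ref{th:all}).
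\item The best local power of exactly similar tests is an explicit function of the ratio of the height to $\sqrt N$. At infinite height, similar tests have no power at any sample size (Theorem \ref{th:power}).
\end{enumerate}

Several ingredients are borrowed. The Poisson description of total time on test is classical in life testing (see \cite{ES}), and so are conditional tests for Poisson counts \cite{LR}. Conditioning on a randomly perturbed statistic appears in Tian and Taylor \cite{TT} and in the approximate co-sufficient sampling of Barber and Janson \cite{BJ}. The latter covers general curved families and bounds the inflation of the level. Here the perturbation is additional exposure supplied by reserve units, and there is no inflation. Fixing sample sizes from a pilot group goes back to Stein \cite{Stein}. Conditional limit theorems related to Lemma \ref{lem:clt} are in \cite{Holst,Lockhart}. The study of similar tests by analytic continuation is developed in Linnik \cite{Linnik}.

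Section \ref{s:model} sets out the model, and Section \ref{s:res} treats the restricted estimator and defines the height. Sections \ref{s:Z} and \ref{s:Rao} contain the Z-type and Rao-type results. Section \ref{s:data} discusses a real experiment and Section \ref{s:con} concludes. Proofs are in the Appendix.

\section{The minimum density power divergence estimator}\label{s:model}

Let $0=\tau_0<\tau_1<\tau_2$ and $x_1\ne x_2$. The mean lifetime at stress $x_j$ is $\lambda_j=\exp(a_0+a_1x_j)$, with $(a_0,a_1)\in\R^2$. Under cumulative exposure, the hazard during stage $j$ is $\rho_j=1/\lambda_j$. We use the log-hazards
\[
\theta_j=\log\rho_j=-(a_0+a_1x_j),\qquad j=1,2.
\]
This linear change of parameters leaves the statistics of \cite{JMP26} unchanged.

Each unit gives a value $t\in(0,\tau_2]$, where $t=\tau_2$ means survival. Its failure indicators and its exposures in the two stages are
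\[
\delta_1=1\{t\le\tau_1\},\quad \delta_2=1\{\tau_1<t<\tau_2\},\quad e_1=\min(t,\tau_1),\quad e_2=(t-\tau_1)_+ .
\]
Let $\mu$ be Lebesgue measure plus a unit mass at $\tau_2$. The distribution function $F_\theta$ has $\mu$-density
\begin{equation}\label{eq:f}
f_\theta(t)=\exp\Big\{\sum_{j=1}^2\big(\theta_j\delta_j(t)-e^{\theta_j}e_j(t)\big)\Big\}.
\end{equation}
The score $s$ has components $s_j=\delta_j-\rho_je_j$. If $p_j=\E_\theta\delta_j$, then $\E_\theta e_j=p_j/\rho_j$ and the Fisher information is $I=\operatorname{diag}(p_1,p_2)$.

Fix $\beta\ge0$. For data $t_1,\dots,t_N$ with empirical distribution function $F_N$, the MDPDE $\hat\theta$ minimizes
\[
H_N(\theta)=\frac1{1+\beta}\int f_\theta^{1+\beta}d\mu-\frac1{\beta N}\sum_{i=1}^Nf_\theta(t_i)^\beta .
\]
For $\beta=0$ we take $H_N=-N^{-1}\sum_i\log f_\theta(t_i)$. The loss is normalized as in the Appendix of \cite{JMP26}. Its gradient is $-N^{-1}\sum_iu_\theta(t_i)$, where
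\[
u_\theta=sf_\theta^\beta-\int sf_\theta^{1+\beta}d\mu .
\]
Put $J_\beta=\int ss\T f_\theta^{1+\beta}d\mu$ and $K_\beta=\E_\theta u_\theta u_\theta\T$.

\section{The restricted MDPDE and the height of a hypothesis}\label{s:res}

A hypothesis that fixes $m_0a_0+m_1a_1$, with $(m_0,m_1)\neq0$, can be written as
\[
H_0:\ c\T\theta=d,\qquad |c|=1,\qquad c\propto(m_1-m_0x_2,\ m_0x_1-m_1)\T .
\]

\begin{definition}
If a positive multiple of $c$ belongs to $\Z^2$, let $w$ be the shortest such multiple. The \emph{height} of $H_0$ is then $q(c)=|w|$. Otherwise $q(c)=\infty$.
\end{definition}

Every hypothesis on $a_1$ has height $\sqrt2$, whatever the stress levels and the tested value. A hypothesis on the mean lifetime at a stress $x_0$ has $c\propto(x_0-x_2,\,x_1-x_0)\T$. Its height is finite exactly when $(x_0-x_1)/(x_2-x_1)$ is rational.

The restricted MDPDE $\tilde\theta$ minimizes $H_N$ on $H_0$. As a safeguard for contaminated samples, we take both minima over $\max_j\rho_j\le B_N$, where $B_N\to\infty$ and $B_N=O(\log N)$. With $\sigma_\beta^2=c\T J_\beta^{-1}K_\beta J_\beta^{-1}c$, the statistics of \cite{JMP26} are $Z_N$ and $R_N=\tilde Z_N^2$, where
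\[
Z_N=\frac{\sqrt N(c\T\hat\theta-d)}{\sigma_\beta(\hat\theta)},\qquad
\tilde Z_N=-\frac{\sqrt N\,c\T J_\beta(\tilde\theta)^{-1}\nabla H_N(\tilde\theta)}{\sigma_\beta(\tilde\theta)} .
\]
Minimizers are chosen measurably, and a statistic is set to zero if there is none. We also write
\[
\psi_\theta=c\T J_\beta^{-1}u_\theta/\sigma_\beta,\qquad \sigma_0^2=c\T I^{-1}c,\qquad r(\theta)=\sigma_0/\sigma_\beta .
\]

\begin{proposition}\label{prop}
Let $\theta$ range over a compact set, fix $C$, and put $\epsilon_N=N^{-1/2}\log N$.
\begin{enumerate}
\item[(a)] $J_\beta$ and $K_\beta$ are positive definite. We have $r=1$ if $\beta=0$, and $0<r<1$ if $\beta>0$.
\item[(b)] Uniformly over all hypotheses and data sets with $\|F_N-F_\theta\|_\infty+|c\T\theta-d|\le C\epsilon_N$, both estimators exist for large $N$, and each of $Z_N$ and $\tilde Z_N$ equals
\[
\frac1{\sqrt N}\sum_{i=1}^N\psi_\theta(t_i)+\frac{\sqrt N(c\T\theta-d)}{\sigma_\beta(\theta)}+O\Big(\frac{\log^2N}{\sqrt N}\Big).
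\]
\item[(c)] For an uncontaminated sample from $f_\theta$ with $|c\T\theta-d|\le C\epsilon_N$, the bound $B_N$ has no effect on either estimator, with probability tending to one.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix.\end{proof}

In asymptotic statements the hypothesis may vary with $N$. We take $c=c_N\to c_*$ and null points $\theta_N\to\theta_*\in\R^2$, so that $d=c_N\T\theta_N$.

\begin{definition}
In a \emph{local scheme}, $N$ independent values are drawn with parameter $\theta_N+h/\sqrt N$, for a fixed $h\in\R^2$. At most $C\sqrt N$ of them, for a fixed $C$, are then replaced by arbitrary points of $(0,\tau_2]$. The replacement may depend on the whole sample, but not on the random numbers used later by the test.
\end{definition}

\section{Exact Z-type statistics}\label{s:Z}

Conditioning on the observed counts and exposures would remove the nuisance parameter, but also the information we need. We therefore extend the exposures by a random amount before conditioning.

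Choose $\eta=\eta_N\in(0,1/4]$ with $\eta_N\to0$ and $\liminf N^{1/12}\eta_N>0$, and let $M=\lfloor\eta N\rfloor$. Shuffle the units. Divide them into a main group of size $n=N-2M$ and two reserves of size $M$. Let $Z_n$ be the Z-type statistic of the main group, and let $M'$ be the number of units in reserve 2 that survive $\tau_1$.

For each stage $j$, lay the exposures $e_j$ end to end on a half-line, first those of the main group and then those of reserve $j$. Mark the right end of every segment that ends in a failure. Let $V_j$ be the length occupied by the main group and $\Lambda_j$ the total length. For $v=(v_1,v_2)$, let $D(v)$ be the vector of the numbers of marks in $(0,v_1]$ and $(0,v_2]$.

The data can be read back from the marks. A unit whose segment starts at $y$ fails at the next mark if that mark is within $\tau_j-\tau_{j-1}$ of $y$. Otherwise it survives the stage and uses a segment of that full length. Stage 1 is read first, since it determines which units enter stage 2. We denote by $Q_{k,v}$ the law under which $(0,v_j)$ carries $k_j$ independent uniform marks, independently for $j=1,2$. Under $Q_{k,v}$, we read $Z_n$ as zero unless $V_j<v_j$ for both $j$.

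Let $U_0,U_1,U_2$ be independent uniform variables on $(0,1)$. The \emph{normal score} of a value $z$ under a distribution function $F$ is
\[
\Phi^{-1}\big(F(z-)+U_0\{F(z)-F(z-)\}\big).
\]
It is exactly $\N(0,1)$ when $z$ is drawn from $F$ independently of $U_0$.

\begin{definition}\label{def:exact}
Suppose that $q(c)<\infty$. Put $\Delta_j=\eta^2N(\tau_j-\tau_{j-1})$ and
\[
A(v)=\{v_j-\Delta_j<V_j<v_j\le\Lambda_j\ \text{ for } j=1,2\}.
\]
Draw $v_j=V_j+\Delta_jU_j$. If $A(v)$ occurs, let $Z_N^*$ be the normal score of $Z_n$ under its null law given $M'$, the event $A(v)$ and the coset $D(v)+\Z w$, with $v$ treated as a constant. If $A(v)$ fails, or the conditioning event has probability zero, let $Z_N^*=\Phi^{-1}(U_0)$.
\end{definition}

We shall prove that this conditional law is the same at every point of $H_0$. It can thus be simulated by rejection sampling from any null parameter.

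A possibly randomized test $\gamma$ is \emph{similar} of level $\alpha\in(0,1)$ if $\E_\theta\gamma=\alpha$ throughout $H_0$. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th:main}
Let $\beta\ge0$.
\begin{enumerate}
\item[(a)] If $q(c)<\infty$, then $Z_N^*$ is exactly $\N(0,1)$ for every $N$ and every $\theta\in H_0$.
\item[(b)] If $q(c_N)=o(\sqrt N)$, then $Z_N^*-Z_N\to0$ in probability under every local scheme.
\item[(c)] Conversely, suppose that for some $\alpha$ there are similar level-$\alpha$ tests $\gamma_N$ with $\gamma_N-1\{|Z_N|>z_{\alpha/2}\}\to0$ in probability under $\theta_N$. Then $q(c_N)=o(\sqrt N)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

By (b), the exact test has the limiting local power of the original test and the same limiting response to $O(\sqrt N)$ outliers. The height does not involve $d$, so inverting the test gives confidence sets for $a_1$ with coverage exactly $1-\alpha$.

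\subsection{Hypotheses of arbitrary height}

A second construction fixes numbers of failures in place of exposures. It needs no condition on $c$.

\begin{definition}\label{def:all}
Set aside a further pilot group of $M$ units, so that $n=N-3M$. Let $\hat p_j$ be the proportion of pilot units that fail in stage $j$ (zero if $M=0$), and put $k_j=\lceil(1+\eta^2)n\hat p_j\rceil$. Let $\hat r$ be $r$ evaluated at the pilot MLE, or $1$ if that MLE does not exist. Let $W_j$ be the position of mark number $k_j+1$ in stage $j$, and put
\[
A^\dagger=\{V_j<W_j\le\Lambda_j\ \text{ for }j=1,2\}.
\]
On $A^\dagger$ define two normal scores:
\begin{itemize}
\item $G_1$ is the score of $-\sum_jc_j\log W_j-d$ under the law of $-\sum_jc_j\log\Gamma_j$, where the $\Gamma_j$ are independent Gamma$(k_j+1,1)$ variables;
\item $G_2$ is the score of $Z_n$ under $Q_{k,W}$.
\end{itemize}
Set $Z_N^\dagger=\hat rG_1+(1-\hat r^2)^{1/2}G_2$ on $A^\dagger$, and $Z_N^\dagger=0$ elsewhere.
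\end{definition}

\begin{theorem}\label{th:all}
Let $\beta\ge0$ and let $H_0$ be any linear hypothesis.
\begin{enumerate}
\item[(a)] For every $N$, every $\theta\in H_0$ and every $\alpha$, we have $P_\theta(|Z_N^\dagger|>z_{\alpha/2})\le\alpha$.
\item[(b)] For each compact $\Theta\subset\R^2$ there is a constant $C$, free of $N$, $\beta$, $c$ and $d$, such that
\[
d_{TV}\big(\mathcal L_\theta(Z_N^\dagger),\N(0,1)\big)\le C\exp(-\eta_N^5N/C),\qquad\theta\in\Theta\cap H_0 .
\]
\item[(c)] $Z_N^\dagger-Z_N\to0$ in probability under every local scheme.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For example, $\eta_N\asymp1/\log N$ gives the error $C\exp\{-N/(C\log^5N)\}$. Parts (b) and (c) contain the normal limit of \cite{JMP26}.

\subsection{Power against contiguous alternatives}

The cost of exact similarity is governed by
\begin{equation}\label{eq:kappa}
\kappa_N=\frac{q(c_N)\,\sigma_0(\theta_N)}{\sqrt N}=\Big(\frac{w_1^2}{Np_1}+\frac{w_2^2}{Np_2}\Big)^{1/2},
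\end{equation}
with $\kappa_N=\infty$ at infinite height. Let $\phi$ be the standard normal density, and let $[\,\cdot\,]_0^1$ denote truncation to $[0,1]$. For $0<\kappa<\infty$ define
\[
\gamma_\kappa(x)=\left[\frac{\alpha\sum_{l\in\Z}\phi(x+l\kappa)-\sum_{l\ge1}\phi(x+l\kappa)}{\phi(x)}\right]_0^1,\qquad
\pi_\kappa(b)=\int\gamma_\kappa(x)\phi(x-b)\,dx .
\]
Put $\pi_0(b)=1-\Phi(z_\alpha-b)$ and $\pi_\infty(b)=\alpha$.

\begin{theorem}\label{th:power}
\begin{enumerate}
\item[(a)] If $q(c)=\infty$, every similar level-$\alpha$ test has power $\alpha$ at every $\theta\in\R^2$, for every $N$.
\item[(b)] Suppose that $\kappa_N\to\kappa\in[0,\infty]$ and $b=c_*\T h/\sigma_0(\theta_*)>0$. All similar level-$\alpha$ tests satisfy
\[
\limsup_{N\to\infty}\E_{\theta_N+h/\sqrt N}\,\gamma_N\le\pi_\kappa(b).
\]
One sequence of similar tests attains this bound for all such $h$. For $0<\kappa<\infty$ we have $\alpha<\pi_\kappa(b)<\pi_0(b)$.
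\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Power functions are continuous in this model. Unbiased tests are therefore similar and obey the same bounds.

\section{Exact Rao-type test statistic}\label{s:Rao}

Apply Definitions \ref{def:exact} and \ref{def:all} to the signed root $\tilde Z_n$ in place of $Z_n$. Denote the squares of the resulting statistics by $R_N^*$ and $R_N^\dagger$.

\begin{theorem}\label{th:rao}
Let $\beta\ge0$.
\begin{enumerate}
\item[(a)] If $q(c)<\infty$, then $R_N^*$ is exactly $\chi_1^2$ for every $N$ and every $\theta\in H_0$. If $q(c_N)=o(\sqrt N)$, then $R_N^*-R_N\to0$ in probability under every local scheme.
\item[(b)] If $q(c_N)$ is not $o(\sqrt N)$, no sequence of similar level-$\alpha$ tests differs from $1\{R_N>z_{\alpha/2}^2\}$ by $o_p(1)$ under $\theta_N$.
\item[(c)] For every linear hypothesis, the test $R_N^\dagger>z_{\alpha/2}^2$ has level at most $\alpha$ for all $N$. The distance of the null law of $R_N^\dagger$ from $\chi_1^2$ obeys the bound of Theorem \ref{th:all}(b), and $R_N^\dagger-R_N\to0$ in probability under every local scheme.
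\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\section{Real data illustration}\label{s:data}

The light bulb experiment analysed in \cite{JMP26} has $N=64$, with 34 failures at 2.25 V and 19 at 2.44 V. Replacing $Np_j$ in \eqref{eq:kappa} by these counts suggests which regime applies.

For a hypothesis on the voltage effect, $w=\pm(1,-1)\T$ and $\kappa_N\approx0.29$. For the mean lifetime at 2 V, $w=\pm(44,-25)\T$ and $\kappa_N\approx9.5$. Stress levels recorded to two decimals can thus produce a height far above $\sqrt N$.

If the stress variable is log-voltage, as in the inverse power law, the height of the second hypothesis depends on $\log(61/50)/\log(9/8)$. This ratio is irrational by unique factorization. By Theorem \ref{th:power}(a), no similar test of that mean lifetime has power above its level, however many bulbs are tested. Theorem \ref{th:all} still applies.

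\section{Conclusions}\label{s:con}

The limit laws of the Z-type and Rao-type tests can be made exact, with no first-order change in power or robustness, precisely when the height is $o(\sqrt N)$. For all other hypotheses a guaranteed level and a nearly exponentially small error remain available.

The finite-sample guarantees refer to the uncontaminated model, and the statements on power and outliers are asymptotic. The procedures are randomized. Their group sizes were chosen to simplify the proofs, and their power in small samples has not been studied here. We do not know whether the rate in Theorem \ref{th:all}(b) is optimal at infinite height.

\section{Appendix}

Constants $C$ may change from line to line. We use two standard facts \cite[Chapter 9]{SW}. The first is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, $P(\|F_N-F\|_\infty>y)\le Ce^{-2Ny^2}$. The second is Daniels' inequality: for a uniform sample, $P(\sup_yF_N(y)/y>L)\le1/L$.

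Let $\mathrm p_m$ be the Poisson probability function with mean $m\ge1$, and let $\phi_m$ be the $\N(0,m)$ density. For all integers $l$,
\begin{equation}\label{eq:pois}
|\mathrm p_m(l)-\phi_m(l-m)|\le C/m,\qquad \mathrm p_m(l)\le Cm^{-1/2}e^{-|l-m|/\sqrt m}.
\end{equation}
The first bound follows by Fourier inversion, since the centred characteristic functions differ by at most $Cm|y|^3e^{-my^2/C}$ on $[-\pi,\pi]$. For the second, use $\mathrm p_m(l)=\mathrm p_{m'}(l)(m/m')^le^{m'-m}$ with $m'=me^{\pm1/\sqrt m}$.

\begin{proof}[Proof of Proposition \ref{prop}]
(a) The components of $s$ are linearly independent, so $J_\beta$ and $K_0=I$ are positive definite. Let $\beta>0$, and suppose that $g\T sf_\theta^\beta$ is affine in $t$ on each stage, for some $g\in\R^2$. On stage 1 it is a positive multiple of $g_1(1-\rho_1t)e^{-\beta\rho_1t}$, so $g_1=0$. Stage 2 then gives $g_2=0$. Hence $K_\beta$ is positive definite, and $\psi_\theta$ is not a linear combination of the scores. Since
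\begin{equation}\label{eq:cov}
\E_\theta\psi_\theta^2=1,\qquad \E_\theta\psi_\theta s=c/\sigma_\beta,
\end{equation}
$r$ is the correlation of $\psi_\theta$ with $c\T I^{-1}s$. This proves (a).

(b) First let $\beta>0$, and put $H(\vartheta)=\E_\theta H_N(\vartheta)$. The function $f_\vartheta^\beta$ has three monotone pieces. Integration by parts gives $|H_N-H|\le C\epsilon_NB_N^\beta\to0$ on the permitted parameter set. Moreover,
\[
(1+\beta)\{H(\vartheta)-H(\theta)\}=\int\big\{f_\vartheta^{1+\beta}-(1+\beta^{-1})f_\vartheta^\beta f_\theta+\beta^{-1}f_\theta^{1+\beta}\big\}d\mu .
\]
As a function of the value $f_\vartheta$, the integrand strictly decreases to zero at $f_\theta$ and then strictly increases. The density $f_\theta$ is bounded away from $0$ and $\infty$. So if the integral tends to zero, then $f_\vartheta-f_\theta\to0$ in measure, and $\int(f_\theta-f_\vartheta)_+d\mu\to0$. The probabilities of surviving each stage then agree in the limit, which forces $\vartheta-\theta\to0$.

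Let $\theta'$ be the projection of $\theta$ on $H_0$, so that $\theta'-\theta=O(\epsilon_N)$. Comparison with $H_N(\theta')$ shows that both minimizers exist and are within $o(1)$ of $\theta$.

Near $\theta$, the parameter derivatives of $f_\vartheta^\beta$ up to order three are uniformly bounded and have uniformly bounded variation in $t$. Thus
\[
\nabla H_N(\theta)=O(\epsilon_N),\qquad\nabla^2H_N(\vartheta)=J_\beta(\theta)+O(\epsilon_N+|\vartheta-\theta|).
\]
So $H_N$ is uniformly strongly convex near $\theta$, and both minimizers are within $O(\epsilon_N)$ of $\theta$. For $\beta=0$ the same estimates hold and $H_N$ is globally convex, which gives the same conclusion. At either minimizer $\vartheta$,
\[
c\T J_\beta^{-1}\nabla H_N(\vartheta)=c\T J_\beta^{-1}\nabla H_N(\theta)+c\T(\vartheta-\theta)+O(\epsilon_N^2).
\]
Now use $\nabla H_N(\hat\theta)=0$, $c\T\tilde\theta=d$, and the smoothness of $J_\beta$ and $\sigma_\beta$.

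(c) Convexity settles $\beta=0$. For $\beta>0$, split $H_N$ and $H$ into the contributions of the two stages and of the atom. Each contribution to $H$ is minimized at $\theta$, where it is at most $-1/C$. For the atom, and for a stage with hazard at most $B_N$, the contributions to $H_N$ and $H$ differ by $o_p(1)$ uniformly, as above.

Consider a stage with hazard $\rho>B_N$. There $f_\vartheta(\tau_{j-1}+y)=S\rho e^{-\rho y}$ with $S\le1$. By Daniels' inequality, there is $L=O_p(1)$ such that every interval $(\tau_{j-1},\tau_{j-1}+y]$ within the stage has empirical mass at most $Ly$. The stage therefore contributes at least
\[
(S\rho)^\beta\,(S/C-CL/\rho).
\]
This is negative only if $S\rho\le C^2L$, so it is at least $-O_p(1/B_N)$. Hence $H_N\ge H(\theta)+1/C-o_p(1)$ outside the permitted set, whereas $H_N(\theta')=H(\theta)+o_p(1)$.
\end{proof}

\paragraph{The Poisson representation.}
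Take independent Poisson processes with rates $\rho_1,\rho_2$ on two half-lines, independent of $M'$ and of the pilot group. Apply the reading rule of Section \ref{s:Z}. By the strong Markov property, the waiting times from the starts of successive segments are independent exponentials. The data used by our statistics therefore have their correct joint law, and we may assume that they were generated in this way.

Fix $v$ and $M'$. The marks in $(0,v_1)$ determine whether $V_1<v_1\le\Lambda_1$. When $V_1<v_1$, they also determine all first-stage outcomes of the main group. The marks in $(0,v_2)$ then determine the corresponding facts for stage 2. Consequently, $A(v)$, and the main data on $\{V_1<v_1,V_2<v_2\}$, are functions of the marks before $v$, and these functions do not involve $\theta$. Given $D(v)=k$, those marks have law $Q_{k,v}$ for every $\theta$.

\medskip
From now on, in asymptotic arguments, $p_j,\rho_j,s,I,\sigma_0$ are evaluated at $\theta_N$ unless stated otherwise, and $r$ is the limit of $r(\theta_N)$. Define
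\[
\xi(k,v)=\frac{\sqrt n}{\sigma_0}\Big(\sum_jc_j\log\frac{k_j}{v_j}-d\Big),\qquad
X_N=\frac1{\sigma_0\sqrt N}\sum_{i=1}^Nc\T I^{-1}s(t_i).
\]

\begin{lemma}\label{lem:clt}
Fix $\nu>0$. Let $M',k,v$ be deterministic sequences such that
\begin{equation}\label{eq:reg}
M'\ge\nu M,\qquad \nu\le\frac{v_j-np_j/\rho_j}{\eta^2N}\le\frac1\nu,\qquad |k_j-\rho_jv_j|\le\frac{\sqrt N}\nu .
\end{equation}
Under $Q_{k,v}$, with probability tending to one, $V_j<v_j\le\Lambda_j$ and $|V_j-np_j/\rho_j|\le\sqrt N\log N$. Moreover, $Z_n-r\xi(k,v)$ converges in law to $\N(0,1-r^2)$.
\end{lemma}

\begin{proof}
Put $\vartheta_j=\log(k_j/v_j)$, so that $\vartheta-\theta_N=O(N^{-1/2})$. We realize $Q_{k,v}$ as $P_\vartheta(\,\cdot\mid D(v)=k)$, with $M'$ fixed. By Stirling's formula,
\begin{equation}\label{eq:stir}
P_\vartheta(D(v)=k)\sim(2\pi)^{-1}(k_1k_2)^{-1/2}\asymp1/N .
\end{equation}
Events of $P_\vartheta$-probability $o(1/N)$ can thus be ignored. By the Hoeffding and DKW inequalities, we may assume that
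\begin{itemize}
\item $|V_j-\E_\vartheta V_j|\le\frac12\sqrt N\log N$ and $\Lambda_j-V_j\ge\eta N/C$;
\item the empirical distribution function of the main group is within $\epsilon_n$ of $F_\vartheta$.
\end{itemize}
Since $\sqrt N\log N\ll\eta^2N\ll\eta N$, the first assertion follows. Proposition \ref{prop}(b) at $\vartheta$ gives
\[
Z_n=\Psi+r\xi(k,v)+o(1),\qquad \Psi=n^{-1/2}\sum_{\rm main}\psi_\vartheta(t_i).
\]

It remains to find the conditional limit of $\Psi$. Let $n_j$ be the number of main failures in stage $j$, and let $Y_j=n_j-e^{\vartheta_j}V_j$ be the sum of the main scores at $\vartheta$. Given the main data, the numbers of marks in $(V_j,v_j]$ are independent Poisson variables with means $m_j=k_j-e^{\vartheta_j}V_j$. The conditional probability of $D(v)=k$ is therefore $\prod_j\mathrm p_{m_j}(m_j-Y_j)$.

Let $\bar m_j=k_j-np_j(\vartheta)\asymp\eta^2N$. Then $m_j-\bar m_j=O(\sqrt N\log N)$. From \eqref{eq:pois} and $|\partial_m\phi_m|\le Cm^{-3/2}$ we obtain
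\[
\prod_j\mathrm p_{m_j}(m_j-Y_j)=\prod_j\phi_{\bar m_j}(Y_j)+O(\eta^{-4}N^{-3/2}\log N).
\]
The error is $o(1/N)$. Hence, with $\omega_j=\bar m_j/n\asymp\eta^2$ and a fixed real $y$,
\begin{equation}\label{eq:cf}
\E_{Q_{k,v}}e^{iy\Psi}=\frac{\E_\vartheta\big[e^{iy\Psi}\prod_j\phi_{\omega_j}(Y_j/\sqrt n)\big]}{nP_\vartheta(D(v)=k)}+o(1).
\end{equation}

The vector $(\Psi,Y/\sqrt n)$ is a normalized sum of bounded, centred, independent vectors. The function of it in the numerator has third derivatives of order $\eta^{-5}$. Replace the summands one at a time by Gaussian vectors with the same covariance. By Taylor's formula, the total error is $O(\eta^{-5}N^{-1/2})=o(1)$.

For the Gaussian vector $(\Psi',Y')$, \eqref{eq:cov} shows that $\Psi'$ is a linear function of $Y'$ with bounded coefficients, plus an independent $\N(0,1-r(\vartheta)^2)$ variable. Weighting the law of $Y'$ by $\prod_j\phi_{\omega_j}(Y_j')$ gives a centred Gaussian measure with variances $O(\eta^2)$ and total mass
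\[
\prod_j\{2\pi(p_j(\vartheta)+\omega_j)\}^{-1/2}=\prod_j(2\pi k_j/n)^{-1/2}.
\]
By \eqref{eq:stir}, this mass is asymptotic to the denominator of \eqref{eq:cf}. So \eqref{eq:cf} tends to $\exp\{-(1-r^2)y^2/2\}$.
\end{proof}

The lemma holds along every sequence satisfying \eqref{eq:reg}. It therefore holds uniformly over that set for each fixed $\nu$.

\begin{lemma}\label{lem:local}
Under a local scheme, for either choice of $n$, the following hold.
\begin{enumerate}
\item[(a)] $Z_N=O_p(1)$ and $Z_n-Z_N=o_p(1)$.
\item[(b)] $V_j=np_j/\rho_j+O_p(\sqrt N)$. Up to errors $o_p(\sqrt N)$, the quantities $\Lambda_j-V_j$, $M'$ and $M\hat p_j$ equal $Mp_j/\rho_j$, $M(1-p_1)$ and $Mp_j$.
\item[(c)] Uniformly over $V_j\le v_j\le\Lambda_j$, we have $D_j(v)-\rho_jv_j=O_p(\sqrt N)$ and $\xi(D(v),v)=X_N+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_N$ be uniformly bounded functions with $\E_{\theta_N}g_N=0$. Their means under $\theta_N+h/\sqrt N$ are $O(N^{-1/2})$, so $\sum_{i\le N}g_N(t_i)=O_p(\sqrt N)$. Because of the shuffle, a group of size $M$ contains $O_p(\eta\sqrt N)$ replaced values. By Kolmogorov's inequality, the largest absolute partial sum of $g_N$ within such a group is
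\[
O_p(\sqrt M+M/\sqrt N+\eta\sqrt N)=o_p(\sqrt N).
\]
Centred exposures and centred indicators give (b).

The empirical distribution functions of the full sample and of the main group are within $O_p(N^{-1/2})$ of $F_{\theta_N}$. Proposition \ref{prop}(b) and the choice $g_N=\psi_{\theta_N}$ give (a).

Up to a bounded term, $D_j(v)-\rho_jv_j$ is the sum of $s_j$ over the main group and an initial part of reserve $j$. It thus equals $\sum_{i\le N}s_j(t_i)+o_p(\sqrt N)$. Since $\rho_jv_j=Np_j(1+o_p(1))$, expanding the logarithm gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a) and (b)]
(a) Condition on $M'$, and first fix $v$. In the Poisson representation, the probability that $D(v)=k+lw$ is proportional, as a function of $l\in\Z$, to
\[
e^{l\,w\T\theta}\prod_j\frac{v_j^{k_j+lw_j}}{(k_j+lw_j)!},
\]
where terms with a negative count are zero. On $H_0$ we have $w\T\theta=|w|d$. The law of the marks before $v$, given the coset $D(v)+\Z w$, is therefore the same mixture of the laws $Q_{k+lw,v}$ at every null point. Further conditioning on $A(v)$ preserves this property, so $Z_N^*$ is well defined.

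Let $G_v$ be the normal score of Definition \ref{def:exact} for this fixed $v$. Then $P_\theta(G_v\le z,A(v))=\Phi(z)P_\theta(A(v))$. Given the two processes, the random $v$ is uniform on $\prod_j(V_j,V_j+\Delta_j)$. Write $A$ for the event $A(v)$ at that random point. Fubini's theorem gives
\[
P_\theta(Z_N^*\le z,A)=\frac1{\Delta_1\Delta_2}\int P_\theta(G_v\le z,A(v))\,dv=\Phi(z)P_\theta(A).
\]
Off $A$, the statistic is an independent standard normal variable. This proves (a).

(b) By Lemma \ref{lem:local}, $P(A)\to1$ and $(v_j-np_j/\rho_j)/\Delta_j=U_j+o_p(1)$. Consider the event that \eqref{eq:reg} holds at $k=D(v)$ and that $v_j-np_j/\rho_j\le(1-\nu)\Delta_j$. The lower limit of its probability tends to one as $\nu\downarrow0$. We may thus fix $\nu$ and study the reference law along deterministic sequences with these properties. This law is computed in the uncontaminated model, and by (a) we may compute it at $\theta_N$.

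A point $k$ of the coset has weight proportional to
\[
P_{\theta_N}(D(v)=k)\,Q_{k,v}(A(v)).
\]
Put $m_j=\rho_jv_j\sim Np_j$ and $y_j(k)=(k_j-m_j)/\sqrt{m_j}$. The points $y(k)$ lie on a line at bounded distance from the origin. They are equally spaced, with step $(w_j/\sqrt{m_j})_j$ of length $\kappa_N(1+o(1))$. Let $x(k)$ be the component of $y(k)$ in the direction of this step.

For bounded $x(k)$, we have $\xi(k,v)=x(k)+o(1)$, and $Q_{k,v}(A(v))\to1$ by Lemma \ref{lem:clt}. By \eqref{eq:pois}, after division by a common factor the weights are
\begin{equation}\label{eq:weights}
\phi(x(k))+o(1)\ \text{ for bounded }x(k),\qquad\text{and at most }Ce^{-|x(k)|}\ \text{ for all }k .
\end{equation}

Here $\kappa_N\to0$, so Riemann sums show that the conditional law of $x(k)$ tends to $\N(0,1)$. By Lemma \ref{lem:clt}, the reference law of $Z_n$ tends to the convolution of $\N(0,r^2)$ and $\N(0,1-r^2)$. Its distribution function thus converges uniformly to $\Phi$. Since $Z_n$ is tight, $Z_N^*=Z_n+o_p(1)=Z_N+o_p(1)$.
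\end{proof}

Part (c) is proved after Theorem \ref{th:power}.

\begin{proof}[Proof of Theorem \ref{th:all}]
(a) In the Poisson representation, $W$, $G_1$ and $G_2$ are also defined outside $A^\dagger$, with the reading convention for $Z_n$ under $Q_{k,W}$. Condition on the pilot group. The variables $\rho_jW_j$ are independent Gamma$(k_j+1,1)$, and on $H_0$
\[
-\sum_jc_j\log W_j-d=-\sum_jc_j\log(\rho_jW_j).
\]
This variable has a continuous law. So $G_1$ is a function of $W$ and is standard normal. Given $W$, the earlier marks have law $Q_{k,W}$. Hence $G_2$ is standard normal and independent of $G_1$.

The number $\hat r$ is fixed by the pilot, so $G=\hat rG_1+(1-\hat r^2)^{1/2}G_2$ is exactly $\N(0,1)$. We have $Z_N^\dagger=G\,1_{A^\dagger}$. This proves (a), and it bounds the distance in (b) by the probability that $A^\dagger$ fails.

(b) The event $A^\dagger$ says that in each stage $j$ the main group has at most $k_j$ failures, while the main group and reserve $j$ together have more. By Hoeffding's inequality, outside an event of probability $C\exp(-M\eta^4/C)$, the proportion of stage-$j$ failures in every group is within $\eta^2p_j/10$ of $p_j$. For large $N$ we then have
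\[
np_j(1+\eta^2/10)\le k_j\le np_j(1+2\eta^2)<(n+M)p_j(1-\eta^2/10),
\]
so $A^\dagger$ occurs. These bounds are uniform on $\Theta$, and $M\sim\eta N$. Enlarging $C$ covers small $N$.

(c) Lemma \ref{lem:local}(b) and $\sqrt N/\eta=o(\eta^2N)$ give $k_j=np_j\{1+\eta^2+o_p(\eta^2)\}$ and $P(A^\dagger)\to1$. The partial-sum bound in the proof of that lemma shows that the pilot MLE is consistent, so $\hat r\to r$ in probability. On $A^\dagger$ we have $D_j(W)=k_j+1$, and Lemma \ref{lem:local}(c) gives
\[
k_j-\rho_jW_j=O_p(\sqrt N),\qquad \xi(k,W)=X_N+o_p(1).
\]
In particular, for small $\nu$, \eqref{eq:reg} holds at $v=W$ with limiting probability as close to one as we wish.

Given $k$, the variable $\xi(k,W)$ is an increasing affine function of the quantity scored by $G_1$. Its reference law is that of $\sqrt n\sum_jc_j\log(k_j/\Gamma_j)/\sigma_0$, which tends to $\N(0,1)$. Therefore $G_1=\xi(k,W)+o_p(1)$.

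If $\beta=0$, then $\hat r=1$ and $Z_N=X_N+o_p(1)$, which gives the claim. If $\beta>0$, then $r<1$, and Lemma \ref{lem:clt} yields
\[
G_2=\frac{Z_n-r\xi(k,W)}{\sqrt{1-r^2}}+o_p(1).
\]
The terms in $\xi$ cancel, so $Z_N^\dagger=Z_n+o_p(1)=Z_N+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
(a) Let $\gamma_N$ be similar, and average it over any auxiliary randomization. Extend \eqref{eq:f} to complex parameters and put
\[
\mathcal F_N(z)=\int(\gamma_N-\alpha)\prod_{i=1}^Nf_z(t_i)\,d\mu^N,\qquad z\in\mathbb C^2 .
\]
The measure $\mu$ is finite and the exposures are bounded, so $\mathcal F_N$ is entire. The $\delta_j$ are integers, so it has period $2\pi i$ in each coordinate. It vanishes on the real null line, and hence on the complex line $c\T z=d$. By periodicity,
\begin{equation}\label{eq:zeros}
\mathcal F_N(z)=0\qquad\text{whenever}\quad c\T z-d\in2\pi i\,c\T\Z^2 .
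\end{equation}
At infinite height, $c\T\Z^2$ is dense in $\R$. For each $z$, the entire function $\zeta\mapsto\mathcal F_N(z+\zeta c)$ then vanishes on a vertical line. Thus $\mathcal F_N\equiv0$.

(b) \emph{Upper bound.} At finite height, $c\T\Z^2=\Z/q(c)$. Let $Y_N=N^{-1/2}\sum_is(t_i)$. Every subsequence has a further subsequence on which $(\gamma_N,Y_N)$ converges in law under $\theta_N$ to some $(\gamma,Y)$. Here $0\le\gamma\le1$ and $Y\sim\N(0,I)$, and $c$, $I$, $\sigma_0$ now stand for their limits.

For complex vectors $g_N\to g$, formula \eqref{eq:f} gives
\[
\prod_i\frac{f_{\theta_N+g_N/\sqrt N}(t_i)}{f_{\theta_N}(t_i)}=\exp\{g\T Y_N-\tfrac12g\T Ig+o_p(1)\}.
\]
The modulus of this ratio is at most $C\exp(\operatorname{Re}g_N\T Y_N)$, whose second moment is bounded by Hoeffding's lemma. Therefore
\[
\mathcal F_N(\theta_N+g_N/\sqrt N)\to\E\big[(\gamma-\alpha)e^{g\T Y-g\T Ig/2}\big].
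\]
Let $\Omega$ be $\{0\}$, $(2\pi/\kappa)\Z$ or $\R$, according as $\kappa=0$, $0<\kappa<\infty$ or $\kappa=\infty$. By \eqref{eq:kappa} and \eqref{eq:zeros}, every $g$ with $c\T g/\sigma_0\in i\Omega$ is a limit of points $g_N$ at which the left side vanishes. The right side is thus zero at all such $g$.

Put $X=c\T I^{-1}Y/\sigma_0$, and write $h=bI^{-1}c/\sigma_0+h'$. Then $c\T h'=0$, so $h'^{\intercal}Y$ is independent of $X$. It follows that
\[
\bar\gamma(X)=\E\big[\gamma\,e^{h'^{\intercal}Y-h'^{\intercal}Ih'/2}\mid X\big]
\]
takes values in $[0,1]$. The limiting power at $h$ is $\int\bar\gamma(x)\phi(x-b)\,dx$. Taking $g=i\omega I^{-1}c/\sigma_0+h'$ gives
\begin{equation}\label{eq:four}
\int(\bar\gamma(x)-\alpha)\,e^{i\omega x}\phi(x)\,dx=0,\qquad\omega\in\Omega .
\end{equation}

If $\kappa=0$, the Neyman--Pearson lemma gives the bound. If $\kappa=\infty$, then $\bar\gamma=\alpha$ almost everywhere. Otherwise, uniqueness of Fourier series turns \eqref{eq:four} into
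\begin{equation}\label{eq:lattice}
\sum_{l\in\Z}\{\bar\gamma(x+l\kappa)-\alpha\}\,\phi(x+l\kappa)=0\qquad\text{for almost all }x .
\end{equation}
So $\bar\gamma$ has conditional level $\alpha$ on almost every lattice $x+\kappa\Z$. The likelihood ratio $e^{bx-b^2/2}$ is increasing. On each lattice the best test is therefore the randomized upper-tail test, which is $\gamma_\kappa$. This proves the bound.

On every lattice, $\gamma_\kappa$ is strictly more powerful than the constant test, so $\pi_\kappa(b)>\alpha$. Up to null sets, only $1\{x>z_\alpha\}$ attains $\pi_0(b)$. That test violates \eqref{eq:lattice}, because the corresponding sum has a jump at $z_\alpha$. Hence $\pi_\kappa(b)<\pi_0(b)$.

\emph{Attainment.} For $\kappa=\infty$, use the constant test. For $\kappa=0$, reject when $Z_N^*>z_\alpha$, with $\beta=0$. For $0<\kappa<\infty$, keep the conditioning of Definition \ref{def:exact}. On $A$, apply the randomized upper-tail level-$\alpha$ test to $w\T D(v)$. Off $A$, reject with probability $\alpha$.

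The proof of Theorem \ref{th:main}(a) shows that this test is similar. The derivation of \eqref{eq:weights} did not use $\kappa_N\to0$. By \eqref{eq:weights}, Lemma \ref{lem:local}(c) and the continuity of $\gamma_\kappa$, the test equals $\gamma_\kappa(X_N)+o_p(1)$. Under $\theta_N+h/\sqrt N$, the variable $X_N$ converges in law to $\N(b,1)$. The power therefore tends to $\pi_\kappa(b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(c)]
Suppose that the conclusion fails. Then $\kappa_N\to\kappa\in(0,\infty]$ along a subsequence. Under $\theta_N$, the pair $(Z_N,X_N)$ converges to a standard bivariate normal pair $(Z,X)$ with correlation $r>0$. Put $z=z_{\alpha/2}$.

The derivation of \eqref{eq:four} also applies with $h=0$. It gives an $\omega_0>0$ such that
\[
\E\big[(1\{|Z|>z\}-\alpha)\,e^{il\omega_0X}\big]=0,\qquad l\in\Z .
\]
The variable $X-rZ$ is Gaussian and independent of $Z$, so we may replace $X$ by $rZ$. Let $g(y)=(1\{|y|>z\}-\alpha)\phi(y)$ and $L=2\pi/(r\omega_0)$. All Fourier coefficients of $\sum_lg(y+lL)$ vanish, so this sum is zero almost everywhere.

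The sum is smooth away from $\pm z+L\Z$. However, $g'$ jumps by $-z\phi(z)$ at both $z$ and $-z$. The derivative of the sum therefore jumps at $z$ by $-z\phi(z)$ or by $-2z\phi(z)$. Neither is zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rao}]
The proofs of Theorems \ref{th:main} and \ref{th:all} use only the measurability of the statistic and its expansion in Proposition \ref{prop}(b). Both hold for $\tilde Z_N$, so both theorems hold for the signed root. Squaring turns $\N(0,1)$ into $\chi^2_1$ and does not increase total variation distance. It also preserves differences of order $o_p(1)$, because $\tilde Z_N$ is tight under every local scheme.
\end{proof}

\end{document}
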